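\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newenvironment{pf}{\noindent\textbf{Proof.\ \ }}{\quad$\blacksquare$\medskip}

\begin{document}
\title{\textbf{Canonicalization of echo state networks is linear}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The canonical realization of a recurrent network is obtained by discarding unreachable states and identifying indistinguishable ones. Both operations are nonlinear, so one may hope that they compress a network further than linear algebra can. We show that they do not lower the dimension any further for leaky tanh echo state networks, nor for non-leaky ones with an invertible connectivity matrix. No genericity assumption is made on the weights. The reachable set is always the closure of an open subset of an affine subspace. For every analytic readout, an explicit linear quotient of that subspace has the smallest dimension among all continuous state-space realizations, and it carries the canonical realization whenever the state map is invertible. For invertible networks whose connectivity matrix is invertible and irreducible we obtain a dichotomy: once synchronized neurons are merged, an arbitrary readout, continuous or not, either makes the network observable or is constant on a dense open set of reachable states. The proofs rest on Ax's theorem in functional transcendence, which allows the Jacobians of the network at different times to be varied independently.
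\end{abstract}

\bigskip
\noindent\textbf{Key Words:} echo state network, reservoir computing, dimension reduction, canonicalization, reachability, observability, Ax--Schanuel theorem.

\section{Introduction}

Echo state networks \cite{Jaeger,leaky} are state-space systems whose state map consists of one layer of neurons. They are often very large, and it is natural to look for smaller systems with the same input/output behavior. There are some elementary ways to find one. Neurons that are constant or that copy each other can be merged, neurons that never influence the output can be pruned, and directions that neither the connectivity matrix nor the readout can see can be divided out. All of these operations are linear.

Grigoryeva and Ortega \cite{GO} proposed a more general procedure, {\bfi canonicalization by reduction}. It restricts a system to the states that are reachable by semi-infinite inputs and then passes to the quotient by the Nerode equivalence relation. They present it as an alternative to pruning and to symmetry reduction, and they compute it for linear systems. For a nonlinear network the reachable set could be a curved submanifold, and the Nerode classes could be curved as well, especially when the readout is nonlinear. This suggests a question that does not seem to have been asked: {\it does an echo state network ever admit a nonlinear reduction that is smaller than its linear ones?}

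The question concerns the network at hand, so an answer for generic weights is not enough. Generic networks cannot be reduced at all, and those that can are exactly the ones that a genericity hypothesis leaves out. The closest earlier results are the observability criterion of Albertini and Sontag \cite{AS} and the accessibility criteria of Albertini and Dai Pra \cite{AD}; see also \cite{AS2} for identifiability with a leak term and \cite{SQ} for controllability in continuous time. These works restrict the input matrix, the standard assumption being that its rows are nonzero and pairwise different up to sign, and their readouts are linear. That assumption fails whenever some neuron receives no input, and it fails for the cycle reservoirs of \cite{RT}. Defourneau and Petreczky \cite{DP} avoid it in continuous time, at the price of obtaining only sufficient conditions for minimality among networks. For feedforward tanh networks, identifiability \cite{Fefferman,VB} and full rank with respect to the weights \cite{GT} are now understood without genericity. Those theorems concern linear relations between neurons, whereas our question requires excluding all functional relations. The recent realization theory \cite{DOPR} for semi-infinite inputs represents contractive echo state networks exactly by state-affine systems, which are in general infinite-dimensional.

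We call a network {\bfi regular} if it is leaky or its connectivity matrix is invertible. For regular networks the answer to the question is no. The paper contains three main results, all under the echo state property.
\begin{itemize}
\item A {\bfi Reachability Theorem} (Theorem \ref{reach}). The reachable set of a regular network is the closure of an open subset of the affine subspace obtained by merging neurons. The theorem also decides, for all other weights, whether the reachable set has interior in that subspace.
\item A {\bfi Linear Canonicalization Theorem} (Theorem \ref{main}). For every analytic readout, an explicit linear quotient of the merged network has minimal dimension among all continuous realizations, whether they are neural networks or not. If the state map is invertible, this quotient is the canonical realization.
\item A {\bfi Rigidity Theorem} (Theorem \ref{rigid}) for arbitrary readouts. In particular, let the state map be invertible and the connectivity matrix invertible and irreducible. Then the merged network is observable through every nonconstant continuous readout.
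\end{itemize}

Section \ref{setup} describes the linear reductions. Section \ref{decoupling} contains the main tool: the Jacobians of the network at different times satisfy no joint polynomial relations, so that its variational equation behaves like a linear system with free switching. Section \ref{reachable} applies this to one trajectory, and Section \ref{canonical} to two trajectories driven by the same input.

\section{Echo state networks and their linear reductions}\label{setup}

The input space $\Z\subset\R^d$ is compact and convex and contains $0$ in its interior. A {\bfi network} with $N$ neurons is a state map of the form
\begin{equation}\label{esn}
F(x,z)=\beta x+\alpha\tanh(Ax+Cz+\zeta),\qquad x\in\R^N,\quad 0<\alpha\le1,\quad\beta=1-\alpha,
\end{equation}
where $\tanh$ acts componentwise. It is {\bfi regular} if $\beta>0$ or $\det A\ne0$. It is {\bfi invertible} if $F(\cdot,z)$ is injective on $\R^N$ for every $z\in\Z$. For $\beta=0$ invertibility means $\det A\neq0$, and for $\beta>0$ it holds when $\alpha\|A\|_2<\beta$. Invertible networks are regular. For a word $w=(z_1,\dots,z_t)$ we write $F_w=F(\cdot,z_t)\circ\dots\circ F(\cdot,z_1)$, and we put $F_0=F(\cdot,0)$. Words have letters in $\Z$ unless we say otherwise, and they may be empty.

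The cube $\X=[-1,1]^N$ is invariant. Except in Section \ref{decoupling} we assume the {\bfi echo state property (ESP)}: for every ${\bf z}\in\Z^{\mathbb Z_-}$ the equation $x_t=F(x_{t-1},z_t)$ has exactly one solution in $\X^{\mathbb Z_-}$. This holds, for instance, if $\|A\|_2<1$. We write $H^F({\bf z})=x_0$. By compactness \cite{Jaeger},
\begin{equation}\label{shrink}
\epsilon_t:=\sup_{w\in\Z^t}\operatorname{diam}F_w(\X)\longrightarrow0 ,
\end{equation}
since otherwise a diagonal argument produces two different solutions for one input. Hence $H^F$ is continuous in the product topology, and the {\bfi reachable set} $\X_R=H^F(\Z^{\mathbb Z_-})$ is compact. It contains the {\bfi rest state} $x^*=H^F({\bf 0})$, which satisfies $x^*=\tanh(Ax^*+\zeta)$. For every $t$, each reachable state lies in $F_w(\X)$ for some $w\in\Z^t$. Therefore
\begin{equation}\label{dense}
\{F_w(x)\mid w\in\Z^t\}\ \text{ is an $\epsilon_t$-dense subset of $\X_R$, for every $x\in\X_R$.}
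\end{equation}

A {\bfi readout} is any map $h$ defined on $\X_R$. Two reachable states are {\bfi Nerode equivalent}, $x\sim x'$, if $h(F_w(x))=h(F_w(x'))$ for all words $w$. The system is {\bfi observable} if $\sim$ is equality. The system induced on $\X_R/\!\sim$ is the {\bfi canonical reduced realization} of \cite{GO}. A {\bfi continuous realization} is any system $(\X',F',h')$ such that $\X'$ is Hausdorff, $F'$ is continuous and has the ESP, and $h'\circ H^{F'}=h\circ H^F$.

\paragraph{Merging.} A {\bfi synchrony subspace} is a subspace of $\R^N$ defined by equations of the form $\xi_i=0$, or of the form $\xi_i=\varepsilon\xi_j$ with $\varepsilon=\pm1$ and $x^*_i=\varepsilon x^*_j$. Such subspaces are familiar from coupled cell networks \cite{SGP,NSS}. Let $V$ be the smallest $A$-invariant synchrony subspace that contains $\im C$. The network is {\bfi synchrony-free} if $V=\R^N$.

Since $\tanh$ is odd, $x^*+V$ is invariant under $F$, and so it contains $\X_R$ by \eqref{dense}. On $x^*+V$ each coordinate is either constant or equal, up to sign, to one of $\dim V$ free coordinates. In the free coordinates the restriction of $F$ is again of the form \eqref{esn}, with connectivity matrix $A|_V$. We call it the {\bfi merged network}. It inherits the ESP, regularity and invertibility. Lemma \ref{rest} will show that it is synchrony-free.

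\paragraph{Pruning.} For a set $I$ of neurons let $\R^I=\operatorname{span}\{e_i\mid i\in I\}$. We call $I$ {\bfi closed} if $A\R^I\subset\R^I$, that is, if $j\in I$ and $A_{ij}\ne0$ imply $i\in I$. The matrix $A$ is irreducible if the only closed sets are the empty and the full one. A subspace $K$ is {\bfi admissible} if $AK\subset\R^I\subset K$ for some $I$. If $A$ is invertible, counting dimensions shows that the admissible subspaces are the $\R^I$ with $I$ closed.

Sums of admissible subspaces are admissible. So for $h:\R^N\to\R^m$ there is a largest admissible subspace $K_h$ such that $h(x+k)=h(x)$ for all $x\in\R^N$ and $k\in K_h$. To compute it, start with the largest subspace $K$ along which $h$ is constant. Then repeatedly replace $K$ by $\{\xi\in K\mid(A\xi)_i=0\text{ whenever }e_i\notin K\}$. For a linear readout $h(x)=Wx$ this gives
\begin{equation}\label{linearK}
K_h=\ker W\cap\ker A_S .
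\end{equation}
Here $S$ is the set of neurons from which a directed path, possibly of length zero, leads to a neuron with a nonzero column in $W$, and $A_S$ consists of the rows of $A$ indexed by $S$.

\begin{lemma}\label{quotient}
Let $F$ be regular and $K$ admissible. Then $F$ induces a state map $\overline F$ on $\R^N/K$, and the Jacobian determinant of $\overline F_0^{\,n}$ is not identically zero for any $n$. If $F$ is invertible, then $\overline F_0$ is injective.
\end{lemma}

\begin{pf}
For $k\in K$ we have $F(x+k,z)-F(x,z)\in\beta k+\R^I\subset K$, so $\overline F$ is well defined. If $\beta=0$, then $K=\R^I$ and $\overline F$ is a network with $\beta=0$ and an invertible connectivity matrix. Both claims follow.

Let $\beta>0$. The map $k\mapsto F_0(x+k)-F_0(x)$ from $K$ to $K$ differs from $\beta k$ by a bounded continuous map, so it is onto by Brouwer's theorem. For the same reason $F_0$ is onto. Hence $\overline F_0^{\,n}$ is onto, and Sard's theorem gives the claim about the determinant. Finally, if $F_0(x')\in F_0(x)+K$, then $F_0(x')=F_0(x+k)$ for some $k\in K$. When $F_0$ is injective this gives $x'=x+k$.
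\end{pf}

\section{Decoupling of the time steps}\label{decoupling}

We use the following case of Ax's theorem \cite[Theorem 3]{Ax}. {\it If $f_1,\dots,f_r$ are real analytic functions on $\R^m$ that are linearly independent over $\mathbb Q$ modulo constants, then}
\begin{equation}\label{ax}
\operatorname{trdeg}_\R\R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ \ge\ r+\rank(\partial f_i/\partial z_j),
\end{equation}
{\it where the rank is the generic one.} Its application to towers of exponentials is standard in differential algebra; compare \cite{Risch}. Part (i) of the next lemma uses the pole argument of \cite{Fefferman,VB} and is close to results in \cite{VB,GT}.

\begin{lemma}\label{circuit}
Let $u_1,\dots,u_n$ be functions of $z\in\R^m$ such that each $u_k$ is a real linear combination of $1$, the coordinates $z_j$, and the functions $\tanh u_l$ with $l<k$. Let $u_P$ and $u_Q$ be two subfamilies, and let $\Pi$ denote a real polynomial.
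\begin{description}
\item[(i)] If the members of $u_P$ are nonconstant and pairwise different up to sign, then the functions $1$, $z_j$, $\tanh u_k$ and $\tanh'u_k$, with $j\le m$ and $k\in P$, are linearly independent.
\item[(ii)] If the members of $u_P$ are nonconstant and $\Pi(\tanh'u_P)\equiv0$, then $\Pi(0)=0$.
\item[(iii)] Suppose that every linear combination of $u_P$ that lies in the span of $1$ and $u_Q$ is constant. If $\Pi(\tanh u_P(z),\tanh u_Q(z))=0$ for all $z$, then $\Pi(\tanh u_P(z'),\tanh u_Q(z))=0$ for all $z$ and $z'$.
\end{description}
\end{lemma}

\begin{pf}
Let $\Lambda$ be the rational span of the $z_j$, the $u_k$ and the real constants. Let $f=(f_1,\dots,f_r)$ represent a $\mathbb Q$-basis of $\Lambda/\R$. Every $e^{u_k}$, and hence every $\tanh u_k$, is algebraic over $\R(e^f)$. Therefore every $f_i$ is algebraic over $\R(z,e^f)$. The Jacobian of $f$ has rank $m$ because $z_j\in\Lambda$. By \eqref{ax}, the $m+r$ functions $z_j$ and $e^{f_i}$ are algebraically independent. The same then holds for any family $f$ in $\Lambda$ that is $\mathbb Q$-independent modulo constants, since it extends to a basis.

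Suppose that some of the $u_k$ can be written as $a_k\cdot f+c_k$, with such a family $f$, integer vectors $a_k$ and real numbers $c_k$. Then $\tanh u_k$ is a rational function of $e^f$. Clearing denominators gives a {\it substitution rule: a polynomial identity between $z$ and these $\tanh u_k$ remains true when $f(z)$ is replaced by an arbitrary real vector $y$.} Recall that $\tanh'=1-\tanh^2$.

The group generated by $u_P$ modulo constants is finitely generated and torsion-free. Let $f$ represent a basis of it, so that $u_k=a_k\cdot f+c_k$ for $k\in P$.

\smallskip\noindent{\bf (i)} Apply the rule to a linear relation. Since $y$ and $z$ now vary independently, the coefficients of the $z_j$ vanish. Restrict $y$ to a generic line through the origin. We get a relation between $1$, $\tanh(\lambda_ks+c_k)$ and $\tanh'(\lambda_ks+c_k)$, where $\lambda_k\neq0$ and the pairs $(\lambda_k,c_k)$ are different up to sign. By parity we may take $\lambda_k>0$. If some index occurs in the relation, choose one with $\lambda_k$ maximal. The point $s=(-c_k+\mathrm i\pi/2)/\lambda_k$ is a simple pole of $\tanh(\lambda_ks+c_k)$, a double pole of $\tanh'(\lambda_ks+c_k)$, and a pole of no other term that occurs. This is impossible, so the relation is trivial.

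\smallskip\noindent{\bf (ii)} All the $a_k$ are nonzero. Apply the rule and let $y\to\infty$ along a generic ray.

\smallskip\noindent{\bf (iii)} Choose $g$ for $u_Q$ as $f$ was chosen for $u_P$. By hypothesis $(f,g)$ is $\mathbb Q$-independent modulo constants. Apply the rule with $y=(f(z'),g(z))$.
\end{pf}

Now fix a network and an initial state $x(0)$. For $t\ge1$ put
\[
u(t)=Ax(t-1)+Cz_t+\zeta,\qquad v(t)=\tanh u(t),\qquad x(t)=\beta x(t-1)+\alpha v(t).
\]
We regard these as analytic functions of $z=(z_1,\dots,z_t)\in\R^{dt}$. Equalities between them are identities in $z$. Lemma \ref{circuit} applies to the {\bfi preactivations} $u_i(s)$. Let $\M_t$ be the linear span of $1$ and of the entries of $z_1,\dots,z_t$ and $v(1),\dots,v(t-1)$. It contains the entries of $u(1),\dots,u(t)$ and of $x(t-1)$.

We call the time $t$ {\bfi fresh} if every linear combination of the entries of $u(t)$ that lies in the span of $1$ and the earlier preactivations is constant. The time $1$ is fresh. Consider the two conditions
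\begin{description}
\item[$(a_t)$] no nonconstant $u_i(t)$ equals $\pm u_j(s)$ with $s<t$;
\item[$(b_t)$] for $p\in\R^N$, if $p\cdot v(t)$ is constant, then so is $p\cdot x(t)$.
\end{description}
Freshness of $t$ implies $(a_t)$. Under $(a_t)$, Lemma \ref{circuit}(i) shows that
\begin{equation}\label{relations}
p\cdot v(t)\in\M_t\iff p\cdot v(t)\text{ is constant}\iff p\in L_t,
\end{equation}
where $L_t$ is spanned by the $e_i$ with $u_i(t)$ constant and the $e_i-\varepsilon e_j$ with $u_i(t)=\varepsilon u_j(t)$, $\varepsilon=\pm1$.

\begin{lemma}\label{fresh}
If $(a_t)$ and $(b_t)$ hold, then $t+1$ is fresh.
\end{lemma}

\begin{pf}
Suppose that $q\cdot u(t+1)$ lies in the span of $1$ and the earlier preactivations, and hence in $\M_t$. It does not depend on $z_{t+1}$, so it equals $p\cdot x(t)+q\cdot\zeta$ with $p=A^\top q$. Then $\alpha p\cdot v(t)=p\cdot x(t)-\beta p\cdot x(t-1)$ lies in $\M_t$. It is constant by \eqref{relations}, and $p\cdot x(t)$ is constant by $(b_t)$.
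\end{pf}

Put $D_t=\operatorname{diag}(\tanh'u(t))$, $J_t=\beta\,\mathrm{Id}+\alpha D_tA$ and $B_t=\alpha D_tC$. Let $R_t(z)\subset\R^N$ be the image of the derivative of $x(t)$ at $z$. Then $R_t=J_tR_{t-1}+\im B_t$. Let $\mathcal G_t\subset\R^{dt}$ be the dense open set on which $\dim R_t$ is maximal.

The next proposition says that the part of $R_t$ generated by late inputs lies in a subspace of $R_t$ that does not move with $z$. The stabilization of dimensions in its proof is modeled on the theory of reversible switched linear systems \cite{CS}.

\begin{proposition}\label{constant}
Assume that $\beta>0$ or $\rank[A\ C]=N$. Assume also that every large $t$ is fresh and has no constant $u_i(t)$. Then there are $t_0$ and subspaces $E_t\subset\R^N$, independent of $z$, such that for all $t>t_0$
\begin{equation}\label{Et}
E_t\subset R_t(z)\ \text{ for }z\in\mathcal G_t,\qquad J_t(z)E_{t-1}+\im B_t(z)\subset E_t\ \text{ for all }z .
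\end{equation}
In particular, the derivative of $x(t)$ with respect to $z_s$ takes values in $E_t$ whenever $t_0<s\le t$.
\end{proposition}

\begin{pf}
If $\beta>0$ let $G=0$, and if $\beta=0$ choose a matrix $G$ with $A+CG$ invertible. Put $\widetilde J_t=J_t+B_tG$, so that $R_t=\widetilde J_tR_{t-1}+\im B_t$. For large $t$ we have $\det\widetilde J_t\not\equiv0$. This is clear if $\beta=0$. If $\beta>0$ it follows from Lemma \ref{circuit}(ii), because the determinant is a polynomial in $\tanh'u(t)$ with constant term $\beta^N$.

The maximal dimension of $R_t$ is therefore eventually nondecreasing, and so it is eventually equal to some $r$. For large $t$ it follows that
\begin{equation}\label{stable}
R_t(z)=\widetilde J_t(z)R_{t-1}(z)\quad\text{for a dense set of }z\in\mathcal G_t .
\end{equation}
Define $E_t=\bigcap_{z\in\mathcal G_t}R_t(z)$. Fix a large $t$, a vector $\xi\in E_t$ and a vector $\eta\in\R^d$. Let
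\[
\gamma(z)=\operatorname{adj}(\widetilde J_t(z))\,(\xi+B_t(z)\eta),
\]
and let $Y(z)$ be the Jacobian matrix of $x(t-1)$. By \eqref{stable} and continuity, all minors of order $r+1$ of $[\,Y(z)\ \gamma(z)\,]$ vanish identically. The entries of $\gamma$ are polynomials in $v(t)$, and those of $Y$ are polynomials in $v(1),\dots,v(t-1)$. Since $t$ is fresh, Lemma \ref{circuit}(iii) shows that the same minors of $[\,Y(z)\ \gamma(z')\,]$ vanish for all $z$ and $z'$. Thus $\gamma(z')\in R_{t-1}(z)$ for every $z\in\mathcal G_{t-1}$, which means that $\gamma(z')\in E_{t-1}$. We have proved that
\[
E_t+\im B_t(z')\subset\widetilde J_t(z')E_{t-1}\qquad\text{whenever }\det\widetilde J_t(z')\neq0 .
\]
So $\dim E_t$ is eventually nonincreasing, and hence eventually constant. From then on the inclusion forces $\widetilde J_t(z')E_{t-1}=E_t\supset\im B_t(z')$. As $J_t=\widetilde J_t-B_tG$, this gives \eqref{Et} on a dense set, and everywhere by continuity. The last assertion holds because the derivative in question is $J_t\cdots J_{s+1}B_s$.
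\end{pf}

\section{The set of reachable states}\label{reachable}

\begin{lemma}\label{rest}
For the trajectory with $x(0)=x^*$, every time is fresh. For large $t$ the values of $x(t)-x^*$ span $V$, and $L_t=V^\perp$. In particular, $x^*+V$ is the affine hull of $\X_R$, and the merged network is synchrony-free.
\end{lemma}

\begin{pf}
Setting $z_1=\dots=z_{t-s}=0$ turns $v(t)$ into $v(s)$, evaluated at the last $s$ inputs. So if $p\cdot v(t)$ is constant, then $p\cdot v(s)$ is constant for all $s\le t$, and hence so is $p\cdot x(t)$. This is $(b_t)$. By Lemma \ref{fresh} and induction, every time is fresh.

Conversely, if $p\cdot x(t)$ is constant, then $p\cdot v(t)\in\M_t$. By \eqref{relations}, the span of the values of $x(t)-x^*$ is therefore $V_t:=L_t^\perp$. Evaluation at $z=0$ shows that $V_t$ is a synchrony subspace. The $V_t$ increase with $t$, and they lie in $V$ because $x^*+V$ is invariant. The function
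\[
u(t+1)-(Ax^*+\zeta)=A(x(t)-x^*)+Cz_{t+1}
\]
satisfies the equations that define $V_{t+1}$, so $AV_t+\im C\subset V_{t+1}$. The eventual value of $V_t$ is thus $A$-invariant and contains $\im C$, and it must be $V$.

By analyticity the span does not change when $z$ is restricted to $\Z^t$. This gives the affine hull of $\X_R$. The reachable set of the merged network then has full affine hull, so that network is synchrony-free.
\end{pf}

\begin{theorem}[Reachability]\label{reach}
Let $F$ be a network with the ESP. Then $\X_R$ has nonempty interior in $x^*+V$ if and only if $\beta>0$ or $AV+\im C=V$. This is the case for every regular network. When it is the case:
\begin{description}
\item[(i)] There is $T$ such that, for all $t\ge T$ and $x\in\X\cap(x^*+V)$, the map $w\mapsto F_w(x)$ from $\R^{dt}$ to $x^*+V$ is a submersion outside a closed null set.
\item[(ii)] $\X_R$ is the closure of its interior in $x^*+V$.
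\item[(iii)] If the inputs $Z_t\in\Z$ are independent and have densities, then the law of $H^F({\bf Z})$ is absolutely continuous on $x^*+V$.
\end{description}
\end{theorem}

\begin{pf}
After merging we may assume that $V=\R^N$. If $\beta=0$ and $\rank[A\ C]<N$, then $\X_R$ lies in the image of a proper affine subspace under $\tanh$, so it has no interior.

In the remaining cases, Proposition \ref{constant} applies to the trajectory from $x^*$, by Lemma \ref{rest}. Set $z_1=\dots=z_{t_0}=0$ and let the later inputs vary. Then $x(t)-x^*$ stays in $E_t$, and for large $t$ its values span $\R^N$ by Lemma \ref{rest}. So $E_t=\R^N$. By \eqref{Et}, the map $w\mapsto F_w(x^*)$ is a submersion at some $w_0\in\R^{dt}$.

The same is true at $w_0$ for every initial state near $x^*$. By \eqref{shrink}, for all large $n$ and all $x\in\X$, the map $w\mapsto F_w(x)$ is then a submersion at the word formed by $n$ zeros followed by $w_0$. Analyticity gives (i).

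Submersion points in the interior of $\Z^t$ are dense in $\Z^t$, and $w\mapsto F_w(x^*)$ sends them to interior points of $\X_R$. Together with \eqref{dense} this gives (ii). For (iii), condition on all but the last $T$ inputs and use (i).
\end{pf}

\begin{remark}\normalfont
The implicit reduction of \cite[Section 5]{GO} replaces $\X_R$ by its linear span. For regular networks, Theorem \ref{reach} shows that this costs at most one dimension, and none when $\zeta=0$.
\end{remark}

\section{Canonicalization Theorems}\label{canonical}

Merging changes neither the reachable set nor the input/output behavior. {\it In this section we therefore assume that $F$ is regular and synchrony-free and has the ESP.} For a general regular network, the statements apply to the merged network, with the readout restricted to $x^*+V$.

Given a readout, let $\Omega_i$ be the open set of points that have a neighborhood in $\R^N$ with the following property: it is contained in $\X_R$, and any two of its states that differ only in the $i$-th coordinate are Nerode equivalent. The next proposition shows that a single pair of equivalent states already forces such coordinate directions to be invisible.

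\begin{proposition}\label{pairs}
Let $h$ be any readout and let $x\sim x'$. There are $n\ge0$ and a closed set $I$ of neurons such that:
\begin{description}
\item[(i)] $A\big(F_wF_0^n(x')-F_wF_0^n(x)\big)\in\R^I$ for every word $w$.
\item[(ii)] $\Omega_i$ is dense in $\X_R$ for every $i\in I$.
\end{description}
\end{proposition}

\begin{pf}
Drive the two states with the same inputs, and mark the second trajectory with primes. The pair is a trajectory of the {\it doubled network}, which has $2N$ neurons and connectivity matrix $A\oplus A$, and is regular. We apply Section \ref{decoupling} to it.

Say that neuron $i$ {\it agrees} at time $t$ if $u_i(t)=u_i'(t)$. Let $S_n$ be the set of neurons that agree at all times for the initial pair $(F_0^n(x),F_0^n(x'))$. These sets increase with $n$. Replacing the pair by a later one, we may assume that they all equal one set $S$. A neuron that agrees at all large times then belongs to $S$.

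\smallskip\noindent{\bf Step 1: coincidences at late times.} Let $u^\circ$ denote the preactivations of the trajectory of $F$ from $x^*$. By Lemma \ref{rest} there is $\tau$ such that the $u^\circ_i(\tau)$ are nonconstant, pairwise different up to sign, and different from all $\pm u^\circ_j(s)$ with $s<\tau$.

Set $z_1=\dots=z_{t-\tau}=0$, and regard $u(t-k)$ and $u'(t-k)$ as functions of the last $\tau$ inputs. For $k\ge\tau$ they are constant. For $0\le k<\tau$ both converge pointwise to $u^\circ(\tau-k)$ as $t\to\infty$, by \eqref{shrink}. So two facts hold for all large $t$:
\begin{itemize}
\item each $u_i(t)$ and each $u_i'(t)$ depends nontrivially on the last $\tau$ inputs;
\item the only possible equalities up to sign between a preactivation at time $t$ and another one at a time $s\le t$ are the agreements $u_i(t)=u_i'(t)$.
\end{itemize}
In particular $(a_t)$ holds, and $L_t$ is spanned by the vectors $(e_i,-e_i)$ for which $i$ agrees at time $t$.

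\smallskip\noindent{\bf Step 2: all large times are fresh.} We have
\begin{equation}\label{difference}
u(t+1)-u'(t+1)=A(x(t)-x'(t))=\beta\,(u(t)-u'(t))+\alpha A\,(v(t)-v'(t)).
\end{equation}
Let $t$ be large and suppose that $i$ agrees at time $t+1$. Then $\sum_jA_{ij}(v_j(t)-v_j'(t))\in\M_t$. By \eqref{relations} and Step 1, every $j$ with $A_{ij}\ne0$ agrees at time $t$. If $\beta>0$, then \eqref{difference} shows that $i$ also agrees at time $t$.

If $\beta=0$, condition $(b_t)$ is trivial. If $\beta>0$, the set of neurons that agree at time $t$ eventually decreases with $t$, so it is eventually constant and equal to $S$. For $i\in S$ the function $x_i(t)-x_i'(t)=\beta^t(x_i(0)-x_i'(0))$ is constant. In view of the description of $L_t$, this gives $(b_t)$ for large $t$. In both cases Lemma \ref{fresh} shows that all large times are fresh.

Let $I$ be the set of neurons that fail to agree at infinitely many times. We have just seen that if $j$ fails to agree at a large time $t$ and $A_{ij}\ne0$, then $i$ fails to agree at time $t+1$. So $I$ is closed. The neurons outside $I$ agree from some time on, and the first equality in \eqref{difference} gives (i).

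\smallskip\noindent{\bf Step 3: a neuron that fails to agree can be moved alone.} Proposition \ref{constant} now provides subspaces $E_t\subset\R^{2N}$. Let $t$ be large and suppose that $i$ fails to agree at time $t$. We claim that $(e_i,0)\in E_t$.

By \eqref{Et}, for all $(\xi,\xi')\in E_{t-1}$, all $\eta\in\R^d$ and all inputs, $E_t$ contains
\[
\beta(\xi,\xi')+\alpha\sum_j\Big(\tanh'(u_j(t))\,(A\xi+C\eta)_j\,(e_j,0)+\tanh'(u'_j(t))\,(A\xi'+C\eta)_j\,(0,e_j)\Big).
\]
By Step 1 and Lemma \ref{circuit}(i), the function $\tanh'(u_i(t))$ is not in the span of $1$ and the other $2N-1$ functions that appear here. Applying linear forms that vanish on $E_t$, we conclude that $(A\xi+C\eta)_i\,(e_i,0)\in E_t$.

Suppose that the factor $(A\xi+C\eta)_i$ vanished for all these $\xi$ and $\eta$. By the last assertion of Proposition \ref{constant}, $u_i(t)$ would not depend on any $z_s$ with $s>t_0$. For large $t$ this contradicts Step 1, and the claim follows.

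\smallskip\noindent{\bf Step 4: proof of (ii).} Take $i$ and $t$ as in Step 3. Let $w_0\in\mathcal G_t$ be an interior point of $\Z^t$ at which $w\mapsto F_w(x)$ is a submersion. Such points are dense in $\Z^t$ by Theorem \ref{reach}(i).

Near $w_0$ the map $w\mapsto(F_w(x),F_w(x'))$ has constant rank, and the image of its derivative contains $(e_i,0)$. So it sends some smooth vector field near $w_0$ to the constant field $(e_i,0)$. Let $\phi_s$ be the flow of that vector field. For $w$ near $w_0$ and $s$ small,
\[
F_w(x)+se_i=F_{\phi_s(w)}(x)\ \sim\ F_{\phi_s(w)}(x')=F_w(x')\ \sim\ F_w(x).
\]
The points $F_w(x)$ fill a neighborhood of $F_{w_0}(x)$, so $F_{w_0}(x)\in\Omega_i$. For $i\in I$ the time $t$ can be taken arbitrarily large. Hence $\Omega_i$ is dense by \eqref{dense}.
\end{pf}

\begin{theorem}[Linear canonicalization]\label{main}
Let $h:\R^N\to\R^m$ be real analytic. Let $\pi:\R^N\to\R^N/K_h$ be the projection, and put $r=N-\dim K_h$.
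\begin{description}
\item[(i)] The system $(\pi(\X_R),\overline F,\overline h)$ induced by $F$ and $h$ is a continuous realization. Two reachable states with the same projection are Nerode equivalent. Conversely, if $x\sim x'$, then $\pi F_0^n(x)=\pi F_0^n(x')$ for some $n$.
\item[(ii)] The state space of every continuous realization contains a homeomorphic copy of $[0,1]^r$. Hence $r$ is the least integer for which a continuous realization exists on a subset of $\R^r$.
\item[(iii)] If $F$ is invertible, then $x\sim x'$ if and only if $x-x'\in K_h$. In that case the system in {\rm (i)} is the canonical reduced realization.
\end{description}
\end{theorem}

\begin{pf}
{\bf (i)} The induced maps exist by Lemma \ref{quotient} and the definition of $K_h$. The projections of solutions are solutions, and they are the only ones because $\operatorname{diam}\pi F_w(\X)\to0$ uniformly. This proves the first two assertions.

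Let $x\sim x'$, and take $n$ and $I$ from Proposition \ref{pairs}. For $i\in I$ the derivative $\partial_ih$ vanishes on $\Omega_i$, and hence everywhere. So $\R^I\subset K_h$. Put $y=F_0^n(x)$ and $\delta=F_0^n(x')-y$. Proposition \ref{pairs}(i) gives $A\delta\in\R^I$ and, by induction on $t$,
\[
F_w(y+\delta)-F_w(y)\in\beta^t\delta+\R^I\qquad\text{for }w\in\Z^t,\ t\ge1 .
\]
If $\beta=0$, the assertion holds with $n+1$ in place of $n$.

If $\beta>0$, the equivalence $y\sim y+\delta$ gives $h(F_w(y)+\beta^t\delta)=h(F_w(y))$. Given $p\in\X_R$, use \eqref{dense} to choose words of length $t\to\infty$ with $F_w(y)\to p$. Dividing by $\beta^t$, we find $\partial_\delta h(p)=0$. As $\X_R$ has interior, $\partial_\delta h\equiv0$. The subspace $\R^I+\R\delta$ is admissible and $h$ is constant along it, so $\delta\in K_h$.

\smallskip\noindent{\bf (ii)} Let $\mathcal H$ be the family of components of the analytic maps $\overline h\circ\overline F_w$ on $\R^N/K_h$. Choose $g_1,\dots,g_\rho\in\mathcal H$ whose differentials are independent at some point, with $\rho$ maximal. By Lemma \ref{quotient} and Baire's theorem, there is $p\in\pi(\operatorname{int}\X_R)$ at which these differentials are independent and every $\overline F_0^{\,n}$ is a local diffeomorphism.

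Suppose that $\rho<r$. Then the level set of $(g_1,\dots,g_\rho)$ contains a small embedded analytic arc through $p$ in $\pi(\X_R)$. By the maximality of $\rho$, every member of $\mathcal H$ is constant on this arc. By (i), each point $q$ of the arc satisfies $\overline F_0^{\,n}(q)=\overline F_0^{\,n}(p)$ for some $n$. But each $\overline F_0^{\,n}$ is analytic and nonconstant on the arc, so only countably many points $q$ can do so. This contradiction shows that $\rho=r$. Therefore $\mathcal H$ separates the points of a neighborhood $O$ of $p$.

By \eqref{dense} and Theorem \ref{reach}(i), there are $t$ and an interior point of $\Z^t$ at which $w\mapsto\pi F_w(x^*)$ is a submersion with value in $O$. So there is an embedded $r$-cube $Q\subset\Z^t$ such that the states $F_w(x^*)$, $w\in Q$, are pairwise inequivalent.

Let $(\X',F',h')$ be a continuous realization. Two input histories that lead to the same state of $F'$ produce the same outputs under every continuation. Hence the continuous map $w\mapsto F'_w(H^{F'}({\bf 0}))$ is injective on $Q$, and so it is an embedding. By invariance of domain, a subset of $\R^k$ with $k<r$ contains no $r$-cube.

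\smallskip\noindent{\bf (iii)} This follows from (i), because $\overline F_0$ is injective by Lemma \ref{quotient}.
\end{pf}

For a linear readout, \eqref{linearK} gives
\begin{equation}\label{formula}
r=\rank\begin{pmatrix}A_S\\ W\end{pmatrix}.
\end{equation}
The condition $r=N$ is then the criterion of Albertini and Sontag \cite{AS}. Here it is valid for every input matrix, once the network has been merged, and it also rules out all smaller nonlinear realizations.

Proposition \ref{pairs} makes no assumption on the readout. This allows us to treat nonsmooth readouts and classifiers as well.

\begin{theorem}[Rigidity]\label{rigid}
Suppose that $F$ and $A$ are invertible, and let $h$ be any map from $\X_R$ to a set.
\begin{description}
\item[(i)] There is a closed set $I$ of neurons such that $x\sim x'$ implies $x-x'\in\R^I$. The converse implication holds in a neighborhood of each point of a dense open subset of $\X_R$.
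\item[(ii)] If $A$ is irreducible, then either the system is observable or one Nerode class contains a dense open subset of $\X_R$. In particular, $(\X_R,F,h)$ is canonical for every nonconstant continuous $h:\X_R\to\R^m$.
\end{description}
\end{theorem}

\begin{pf}
{\bf (i)} Let $I$ be the union of the closed sets that Proposition \ref{pairs} assigns to the equivalent pairs. It is closed, so $A\R^I=\R^I$. If $x\sim x'$, then $F_0^n(x')-F_0^n(x)\in\R^I$ for some $n$, and Lemma \ref{quotient} gives $x'-x\in\R^I$.

The open set $\operatorname{int}\X_R\cap\bigcap_{i\in I}\Omega_i$ is dense in $\X_R$. In a small box around one of its points, the coordinates in $I$ can be changed one at a time without leaving a Nerode class. This is the converse.

\smallskip\noindent{\bf (ii)} If $I$ is empty, the system is observable. Otherwise $I$ contains every neuron. Then the union $\Omega$ of the interiors of the Nerode classes is nonempty. Each $F(\cdot,z)$ maps classes into classes and is open, by invariance of domain. So it maps $\Omega$ into $\Omega$.

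Write a point of $\Omega$ as $H^F({\bf z})$. By \eqref{shrink}, a long enough final segment $w$ of ${\bf z}$ satisfies $F_w(\X)\subset\Omega$. Hence $H^F$ sends every sequence in which $w$ occurs into $\Omega$.

Let $\Sigma$ be the set of input sequences that differ from the periodic sequence $\cdots www$ in finitely many places. It is convex and dense in $\Z^{\mathbb Z_-}$. So $H^F(\Sigma)$ is a connected subset of $\Omega$ that is dense in $\X_R$. The interiors of the classes are disjoint open sets, so $H^F(\Sigma)$ lies in one of them. Finally, $h$ is constant on each class.
\end{pf}

\begin{example}\normalfont
{\bf Cycle reservoirs.} Let $\beta=0$, $\zeta=0$, $d=1$ and $C\neq0$. Let $A=\lambda P$, where $0<\lambda<1$ and $P$ is the cyclic shift, as in \cite{RT}. The equation $\xi_i=\varepsilon\xi_j$ holds on $V$ exactly when $P^{i-j}C=\varepsilon C$. So the merged network is a signed cycle of length
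\[
q=\min\{k\ge1\mid P^kC=\pm C\}.
\]
By Theorems \ref{reach} and \ref{rigid}, its reachable set has dimension $q$ and is the canonical state space for every nonconstant continuous readout.

For instance, let $N\ge3$ be odd and $C_j=\cos(2\pi j/N)$. The linearization at rest reaches only a plane, and $C$ has repeated entries. Nevertheless $q=N$. By Theorem \ref{rigid}(ii), even the sign of a single neuron makes the network observable.
\end{example}

\begin{example}\normalfont
{\bf Low-rank networks.} Let $F$ be synchrony-free with $\beta>0$, and let $A$ be irreducible of rank $k$, as in the low-rank models of \cite{MO}. The reachable set has dimension $N$, even if $k=d=1$. For a nonzero scalar linear readout, \eqref{formula} gives $r=k$ if $W$ lies in the row space of $A$, and $r=k+1$ otherwise. So the usual reduction to the variables $(Ax,Wx)$ cannot be improved by any continuous realization.
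\end{example}

\begin{remark}\normalfont
Regularity cannot be omitted from Theorem \ref{main}. Take $\beta=0$, $A=0$, $\zeta=0$, $C=\mathrm{Id}_2$ and $h(x)=x_1^2+x_2^2$. Then $K_h=0$, but the Nerode classes lie on circles and the output itself is a one-dimensional state. The hypotheses on $A$ in Theorem \ref{rigid}(ii) are also needed. If $N\ge2$ and $A$ is singular or reducible, there is a proper nonzero admissible subspace. A nonzero linear readout that vanishes on it gives an unobservable system.
\end{remark}

\section{Conclusions}

For a regular echo state network with an analytic readout, exact dimension reduction is a problem in linear algebra. One restricts to the affine subspace $x^*+V$ and divides by the subspace $K_h$, and no continuous realization is smaller. For invertible networks this identifies the reachable set and the canonical state space, whose geometry was left open in \cite{GO}. The following cases are not settled here.
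\begin{itemize}
\item {\bfi Non-leaky networks with a singular connectivity matrix.} Theorem \ref{reach} decides when their reachable set has interior. Their Nerode classes can be curved, however, and we have no formula for the minimal dimension.
\item {\bfi Finite input alphabets.} The proofs differentiate with respect to the inputs. We do not know whether a network driven by two symbols can have a nonlinear reduction that is absent for an interval of inputs.
\item {\bfi Approximate reduction.} The theorems are about exact realizations. They give no lower bound on the width of the reachable set, which may be very thin in most directions.
\end{itemize}

\end{document}
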